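# Cost-efficient Optimization with Arbitrary Redundancy: The Exact Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

A master node minimizes a strongly convex sum whose terms are held by workers, and a gradient from worker $i$ costs $c_i$ units of time. When the data are redundant, fast workers should be able to stand in for slow ones. We determine exactly how far this can go. Redundancy is described by any family of linear inequalities among the workers' Hessians. This covers smoothness, Hessian similarity, domination, duplicated data and mixtures of classes. For every such family and all integer costs, the minimax linear rate solves a vector-valued Chebyshev problem, computable by convex programming. Momentum methods with fixed coefficients approach this rate, and no adaptive or randomized algorithm beats it. The bounds are non-asymptotic for quadratic losses. The same exponent is optimal for losses with Lipschitz Hessians, and can be attained without knowing the redundancy. On quadratics, a variant that sends each worker one query at a time loses only a logarithmic factor in the rate. We also derive explicit formulas for two straggler models.

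## 1. Introduction

Let $N$ workers hold losses $f_i:\mathbb R^d\to\mathbb R$ with gradients $g_i$, and let a master node seek

$$w^\star=\arg\min_{w\in\mathbb R^d} f(w),\qquad f=\sum_{i\in[N]}f_i. \tag{1}$$

Obtaining $g_i(w)$ has a cost $c_i$, such as the response time of the worker. These costs can differ by orders of magnitude. *Cost-efficient SVRG with Arbitrary Sampling* (Anonymous, n.d.) chooses sampling probabilities from the costs and the smoothness constants. Its straggler experiment points to a further saving: if a class of data is stored at several workers, the cheap ones can replace the expensive ones. That paper exploits this by grid search and leaves a formal design open.

Smoothness constants cannot express this effect, since it concerns relations between losses. Nor can the stragglers be dropped, since they affect $w^\star$. The underlying question is the following. *Given the costs and what is known about how the workers' curvatures are related, how fast can any algorithm converge?*

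We answer it for every convex description of the curvatures. Suppose that the vector of the workers' second derivatives, in any direction, lies in a convex set $\mathcal K\subset\mathbb R^N$. Consider the polynomial curves $p:[-1,1]\to\mathcal K$ with $\deg p_i\le c_i$. Let $x_\star$ be the smallest root above $1$ that $\sum_ip_i$ can have. Then the optimal error at time $t$ decays as $\rho_\star^t$, where

$$\rho_\star=x_\star-\sqrt{x_\star^2-1}. \tag{2}$$

For one worker with $c_1=1$ and $\mathcal K=[\mu,L]$, this is the classical rate $(\sqrt L-\sqrt\mu)/(\sqrt L+\sqrt\mu)$.

The two bounds are the two sides of one convex duality. A curve gives a hard instance, in which a query to worker $i$ is worth $c_i$ multiplications by a hidden matrix. A certificate that no curve exists is a quadrature rule, and its weights define an algorithm.

Theorem 1 proves (2) for quadratics. Theorem 2 extends the exponent to non-quadratic losses and unknown $\mathcal K$. Theorem 3 treats workers that handle one query at a time. The exact rate concerns elapsed time. When costs are summed over all queries instead, our bounds differ by a further factor $N$.

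Section 2 discusses earlier work, and Section 3 gives the algorithm and the matching bounds. Section 4 reduces the number of queries and treats two use cases. Sections 5 and 6 contain an illustration and the conclusions. Auxiliary lemmas and all proofs are in the appendices.

*Notation:* $\|\cdot\|$ is the Euclidean or operator norm, $[N]=\{1,\dots,N\}$ and $\bar c=\max_ic_i$. The Chebyshev polynomials are defined by $T_k(\cos\omega)=\cos k\omega$.

## 2. Literature Review

### 2.1. Costs, Stragglers and Redundancy

Cost-aware sampling (Anonymous, n.d.; Mohri et al., 2026) uses one constant per worker. Gradient sliding separates the query counts of two terms (Lan & Ouyang, 2016; Kovalev et al., 2022), and Zhang & Jaillet (2025) allow several timescales. Statistical preconditioning exploits similarity to one locally available loss (Shamir et al., 2014; Hendrikx et al., 2020). Arjevani & Shamir (2015) give lower bounds under such similarity.

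For stragglers, Arjevani et al. (2020) analyze a single delay on quadratics. Tyurin & Richtárik (2023) give optimal time complexities with stochastic gradients when the losses are identical or unrelated, and Tyurin (2026) studies the intermediate case. Redundancy can also be added by coding (Tandon et al., 2017), or used to discard slow workers at the price of a bias (Liu et al., 2021).

The optimality results in this literature concern particular structures and hold up to constant or logarithmic factors. We know of no earlier characterization for arbitrary curvature relations and unequal costs, even up to such factors.

### 2.2. Exact Rates and Algorithm Synthesis

The optimal rate for one quadratic is classical (Polyak, 1964; Nemirovsky & Yudin, 1983). Ugrinovskii et al. (2023) recover it from robust control, and Scherer et al. (2023) synthesize methods for delayed gradients.

The closest ideas to our upper bound are the convex design of robust controllers through positive-real functions (Rantzer & Megretski, 1994) and its duality theory (Ghulchak & Rantzer, 2002). These works optimize over linear time-invariant controllers. Here the dual is finite-dimensional and gives a lower bound against all algorithms.

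Our rotation argument follows Simchowitz et al. (2018) and Chewi et al. (2023). Section 4.1 borrows the dyadic splitting of fast convolution methods (Lubich & Schädle, 2002).

## 3. Quadrature Momentum and Convergence Results

### 3.1. Quadrature Momentum

Time is slotted, and the costs $c_i$ are positive integers. At each time $s=0,1,\dots$, the master may send one point to each worker. The gradient of worker $i$ is available from time $s+c_i$. Thus a worker may have several queries in flight; Section 4.1 removes this feature. The master starts from $w_0$, and its own computation is free.

**Assumption 1.** *The set $\mathcal K\subset\mathbb R^N$ is compact and convex, and $\sum_ia_i$ is positive and nonconstant on $\mathcal K$. For every $w$ and every unit vector $u$,*

$$\big(u^T\nabla^2f_1(w)u,\dots,u^T\nabla^2f_N(w)u\big)\in\mathcal K. \tag{3}$$

If the sum is constant on $\mathcal K$, one gradient step solves (1). The Hessians need not commute, and the $f_i$ need not be convex. Conditions such as the following can be combined by intersection.

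| Knowledge | Constraint on $a\in\mathcal K$ |
|---|---|
| $f_i$ is convex and $L_i$-smooth | $0\le a_i\le L_i$ |
| $\lVert\nabla^2f_i-\nabla^2f_j\rVert\le\delta$ | $\lvert a_i-a_j\rvert\le\delta$ |
| $\nabla^2f_i\preceq\theta\sum_{j\in S}\nabla^2f_j$ | $a_i\le\theta\sum_{j\in S}a_j$ |
| $f_i=\sum_lM_{il}\phi_l+\text{affine}$, with convex $L_l$-smooth class losses $\phi_l$ | $a\in M\prod_l[0,L_l]$ |

**Definition 1.** A vector $p$ of real polynomials is *admissible* if $\deg p_i\le c_i$ and $p([-1,1])\subseteq\mathcal K$. Write $P=\sum_ip_i$, and set

$$x_\star=\min\{x>1:\ P(x)\le0\text{ for some admissible }p\}.$$

Define $\rho_\star$ by (2), and let $\tau=1/(1-\rho_\star)$.

A segment along which $\sum_ia_i$ decreases shows that the set above is nonempty. Admissible curves form a compact set and have $P(1)>0$. Hence the minimum is attained, by a curve with $P(x_\star)=0$.

For fixed $x$, the existence of $p$ is a convex feasibility problem. For a polytope $\mathcal K$ it is a semidefinite program, since each facet asks that a univariate polynomial be nonnegative on $[-1,1]$. Rescaling the argument of $p$ shows that feasibility is monotone in $x$, so bisection finds $x_\star$.

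The inequalities valid on $\mathcal K$ form the cone

$$\mathcal K^*=\Big\{\nu\in\mathbb R^{1+N}:\ \nu_0+\sum_i\nu_ia_i\ge0\ \text{ for all }a\in\mathcal K\Big\}.$$

**Lemma 1 (Quadrature).** *Let $\rho\in(\rho_\star,1)$ and $x=(\rho+1/\rho)/2$. There are finitely many nodes $x_j\in[-1,1]$ and vectors $\nu_j\in\mathcal K^*$ such that*

$$\sum_j\nu_{j0}=0,\qquad \sum_j\nu_{ji}\,r(x_j)=r(x) \tag{4}$$

*for every $i\in[N]$ and every polynomial $r$ of degree at most $c_i$.*

For $0\le i\le N$ and $k\ge1$, define

$$\gamma=\sum_j(x-x_j)\nu_{j0},\qquad q_{ik}=\frac{2\rho^k}{\gamma}\sum_j(x-x_j)T_k(x_j)\nu_{ji},\qquad\alpha=\frac{1-\rho^2}{2\rho\gamma}.$$

**Algorithm 1: Quadrature momentum**

1. **Inputs:** $w_0$ and the coefficients $q_{ik}$.
2. Collect all $g_i(w_0)$. Set $w_s=w_0$ for $s<0$.
3. For $t=1,2,\dots$, at time $\bar c+t-1$, compute and broadcast
$$w_t=-\sum_{k\ge1}q_{0k}w_{t-k}-\sum_{i\in[N]}\sum_{k\ge c_i}q_{ik}\,g_i(w_{t-k}). \tag{5}$$

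Every gradient in (5) has arrived when it is needed. Since $T_k(x_j)$ is the real part of a geometric sequence, the sums can be maintained with one complex vector per node $x_j$.

Call a series $Q(z)=I+\sum_{k\ge1}Q_kz^k$ with real symmetric coefficients *$\sigma$-passive* if it converges and has positive definite Hermitian part for $|z|<1/\sigma$.

**Lemma 2 (Passivity).** *We have $\gamma>0$ and $\sum_kq_{0k}=-1$. For $i\in[N]$, we have $\sum_kq_{ik}=\alpha$, and $q_{ik}=0$ when $k<c_i$.*

*Let $A_i$ be Hessians satisfying (3), and put $A=\sum_iA_i$ and $Q_k=q_{0k}I+\sum_iq_{ik}A_i$. Then $Q$ is $\rho$-passive, and*

$$\frac{1-\rho}{1+\rho}I\preceq Q(1)=\alpha A\preceq\frac{1+\rho}{1-\rho}I. \tag{6}$$

**Proposition 1.** *For quadratic losses under Assumption 1, Algorithm 1 satisfies*

$$\|\nabla f(w_t)\|\le\frac{4\rho^t}{(1-\rho)^2}\|\nabla f(w_0)\|.$$

**Proposition 2.** *Fix $t$ and let $d$ be large enough. For every randomized algorithm, there are quadratic losses satisfying Assumption 1, with $\|\nabla f(w_0)\|=1$, on which its output $\hat w_t$ at time $t$ has*

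$$\mathbb E\|\nabla f(\hat w_t)\|\ge\rho_\star^{\,t+\bar c}.$$

*This remains true if any fixed number of queries per slot is allowed.*

Let $\mathcal E(t)$ be the minimax value of $\mathbb E\|\nabla f(\hat w_t)\|/\|\nabla f(w_0)\|$ over quadratic losses under Assumption 1, with the supremum taken over $d$. Letting $\rho\downarrow\rho_\star$ in Proposition 1 gives the main result.

**Theorem 1.** *For every $\mathcal K$, all costs, and every $t\ge\bar c$,*

$$\rho_\star^{\,t+\bar c}\ \le\ \mathcal E(t)\ \le\ 4\tau^2\rho_\star^{\,t-\bar c}.$$

Adaptive coefficients, randomization and extra parallel queries therefore cannot improve the rate. The hard instances have commuting Hessians.

**Remark 1.** A sum of positive numbers is positive, so $\rho_\star(\mathcal K_1\times\mathcal K_2)\le\max\{\rho_\star(\mathcal K_1),\rho_\star(\mathcal K_2)\}$. Two networks with arbitrary internal redundancy can thus minimize the sum of their objectives at least at the slower of their two rates. This is a form of gradient sliding with no loss in the exponent.

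### 3.2. Non-quadratic Losses and Unknown Redundancy

For general losses, only the redundancy at the solution matters, and the algorithm need not know it. Suppose $0<\mu\le\sum_ia_i\le L$ on $\mathcal K$. Let $\mathcal F(\mathcal K,\mu,M)$ contain the instances, of any dimension, such that:

- $\mu I\preceq\nabla^2f\preceq LI$ everywhere, and $\|\nabla f(w_0)\|\le1$;
- each $\nabla^2f_i$ is $M$-Lipschitz;
- condition (3) holds at $w=w^\star$.

After scaling, regularized logistic regression belongs to such a class.

**Theorem 2.** *There is one deterministic algorithm, given only the costs and $L$, such that for all $\mathcal K$, $\mu$ and $M$ as above,*

$$\lim_{t\to\infty}\ \sup_{\mathcal F(\mathcal K,\mu,M)}\|\nabla f(\hat w_t)\|^{1/t}=\rho_\star(\mathcal K).$$

*No randomized algorithm has a better exponent for the expected error, even if it knows $\mathcal K$.*

This statement concerns the exponent only. The algorithm searches over candidate sets, and its burn-in may be very long. Some uniform continuity of the Hessians is necessary: without it, the exact rate is slower already for one worker (Drori & Taylor, 2022).

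## 4. Minimum-cost Quadrature Momentum

### 4.1. Querying Slow Workers Rarely

Algorithm 1 queries every worker in every slot. This suits slow links, but not slow processors or priced gradients. Call an algorithm *blocking* if it never has two queries outstanding at the same worker. By time $t$, it has received at most $t/c_i$ gradients from worker $i$.

**Theorem 3.** *Let $\epsilon\in(0,1)$. Let $t(\epsilon)$ be the least time in which blocking algorithms guarantee $\mathbb E\|\nabla f(\hat w)\|\le\epsilon\|\nabla f(w_0)\|$ for all quadratic losses under Assumption 1, in every dimension. For an absolute constant $C_0$,*

$$\frac13\Big(\bar c+(\tau-1)\ln\frac1\epsilon\Big)\ \le\ t(\epsilon)\ \le\ \bar c+C_0\,\tau\ln(2\tau)\ln\frac{2\tau}{\epsilon}. \tag{7}$$

*The least guaranteed total cost $\sum_ic_i\cdot\#\{\text{queries to }i\}$ lies between the left side of (7) and $N$ times its right side.*

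The overhead in (7) depends on $N$ and $\mathcal K$ only through $\ln(2\tau)$. The proof averages Algorithm 1 over dilations of time. This preserves passivity and makes the signal sent to a slow worker vary slowly, so a few samples determine it.

### 4.2. Use Cases

#### 4.2.1. Replicated Classes

Partition the workers into classes, and choose a fastest member of each class as its *leader*. A leader $i$ has a class of size $n_i$ and satisfies $\mu_iI\preceq\nabla^2f_i\preceq L_iI$, with $\mu_i<L_i$. The Hessian of any other worker $i$ is within $\delta_i$ of its leader's. Suppose also that $f$ is $\mu$-strongly convex, where $\mu=\sum_{\text{leaders}}n_i\mu_i>0$.

Put $\Delta_i=n_i(L_i-\mu_i)$ for leaders and $\Delta_i=\delta_i$ for the others.

**Corollary 1.** *The optimal exponent $\eta=\ln(1/\rho_\star)$ satisfies*

$$\frac\mu2\le\sum_{i\in[N]}\Delta_i\sinh^2\frac{\eta c_i}2\le\mu.$$

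*The right inequality is an equality if every worker is a leader.*

A straggler with a faster copy is therefore charged only for its dissimilarity $\delta_i$.

#### 4.2.2. Dominated Stragglers

Fast workers may cover the same directions as a straggler without having similar losses. Sort the costs as $0=c_0<c_1\le\dots\le c_N$. Let $F_0=\frac\mu2\|w\|^2$ and $F_i=f_1+\dots+f_i$. Suppose that

$$\nabla^2F_{i-1}\preceq\nabla^2F_i\preceq\theta_i\nabla^2F_{i-1},\qquad\theta_i>1.$$

Set $r_i=(\sqrt{\theta_i}-1)/(\sqrt{\theta_i}+1)$ and $B_0=1$, and define

$$G_i(z)=z^{c_i-c_{i-1}}B_{i-1}(z),\qquad B_i(z)=\frac{G_i(z)-r_i}{1-r_iG_i(z)}. \tag{8}$$

**Corollary 2.** *The rate $\rho_\star$ is the largest zero of $B_N$ in $(0,1)$. As $\theta_N\to\infty$ with the other parameters fixed,*

$$\tau\sim\frac12\sum_{i\in[N]}(c_i-c_{i-1})\prod_{j\ge i}\sqrt{\theta_j}.$$

Recursion (8) is the classical Schur–Szegő recursion (Simon, 2005).

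## 5. Numerical Illustration

Take two workers with costs $1$ and $100$. Let $f_1$ have condition number $10^4$, and let $0\preceq\nabla^2f_2\preceq\nabla^2f_1$. The table evaluates the formulas above; it does not report experiments.

| Setting | Slots per factor $e$ in accuracy |
|---|---|
| Heavy ball, waiting for the straggler | 7071 |
| Optimal, given only the individual curvature ranges (Corollary 1) | 5000 |
| Optimal, given the domination (Corollary 2) | 117 |
| Optimal if both workers had cost 1 | 71 |

Here the domination removes almost all of the penalty for the straggler.

## 6. Conclusions

The optimal linear rate under unequal response times and any convex description of redundancy is the value of one polynomial extremal problem. Its solutions are worst-case instances, and its dual certificates are algorithms.

Three questions remain open. The first is whether the logarithmic loss in Theorem 3 is needed. The second is the sharp dependence on $N$ for summed costs, where random sampling is known to help. The third is the rate without Hessian continuity.

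## References

Anonymous. Cost-efficient SVRG with arbitrary sampling. ICML submission, n.d.

Arjevani, Y. and Shamir, O. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.

Arjevani, Y., Shamir, O., and Srebro, N. A tight convergence analysis for stochastic gradient descent with delayed updates. *ALT*, 2020.

Chewi, S., de Dios Pont, J., Li, J., Lu, C., and Narayanan, S. Query lower bounds for log-concave sampling. *FOCS*, 2023.

Drori, Y. and Taylor, A. On the oracle complexity of smooth strongly convex minimization. *J. Complexity*, 2022.

Ghulchak, A. and Rantzer, A. Robust control under parametric uncertainty via primal-dual convex analysis. *IEEE Trans. Automatic Control*, 2002.

Hendrikx, H., Xiao, L., Bubeck, S., Bach, F., and Massoulié, L. Statistically preconditioned accelerated gradient method for distributed optimization. arXiv:2002.10726, 2020.

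Kovalev, D., Beznosikov, A., Borodich, E., Gasnikov, A., and Scutari, G. Optimal gradient sliding and its application to distributed optimization under similarity. arXiv:2205.15136, 2022.

Lan, G. and Ouyang, Y. Accelerated gradient sliding for structured convex optimization. arXiv:1609.04905, 2016.

Liu, S., Gupta, N., and Vaidya, N. Asynchronous distributed optimization with redundancy in cost functions. arXiv:2106.03998, 2021.

Lubich, C. and Schädle, A. Fast convolution for nonreflecting boundary conditions. *SIAM J. Sci. Comput.*, 2002.

Mohri, C., Globerson, A., Kaplan, H., Koren, T., and Mansour, Y. Cost-aware learning. arXiv:2604.28020, 2026.

Nemirovsky, A. and Yudin, D. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

Polyak, B. Some methods of speeding up the convergence of iteration methods. *USSR Comput. Math. Math. Phys.*, 1964.

Rantzer, A. and Megretski, A. A convex parameterization of robustly stabilizing controllers. *IEEE Trans. Automatic Control*, 1994.

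Rivlin, T. *Chebyshev Polynomials*. Wiley, 1990.

Scherer, C., Ebenbauer, C., and Holicki, T. Optimization algorithm synthesis based on integral quadratic constraints: A tutorial. *CDC*, 2023.

Shamir, O., Srebro, N., and Zhang, T. Communication-efficient distributed optimization using an approximate Newton-type method. *ICML*, 2014.

Simchowitz, M., El Alaoui, A., and Recht, B. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.

Simon, B. *Orthogonal Polynomials on the Unit Circle*. AMS, 2005.

Tandon, R., Lei, Q., Dimakis, A., and Karampatziakis, N. Gradient coding: Avoiding stragglers in distributed learning. *ICML*, 2017.

Tyurin, A. Bridging the gap between homogeneous and heterogeneous asynchronous optimization is surprisingly difficult. arXiv:2609.17483, 2026.

Tyurin, A. and Richtárik, P. Optimal time complexities of parallel stochastic optimization methods under a fixed computation model. *NeurIPS*, 2023.

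Ugrinovskii, V., Petersen, I., and Shames, I. A robust control approach to asymptotic optimality of the heavy ball method for optimization of quadratic functions. *Automatica*, 2023.

Zhang, J. and Jaillet, P. Multi-timescale primal dual hybrid gradient with application to distributed optimization. arXiv:2506.15387, 2025.

# Appendices

## A. Useful Definitions and Lemmas

We use three classical facts (Rivlin, 1990; Simon, 2005).

- **Carathéodory.** If $1+\sum_{k\ge1}b_kz^k$ is analytic with positive real part on the unit disk, then $|b_k|\le2$.
- **Chebyshev.** If $\deg r\le c$ and $|r|\le1$ on $[-1,1]$, then $|r'(y)|\le T_c'(y)$ for $y\ge1$.
- **Fejér–Riesz.** If $\deg S\le c$ and $S>0$ on $[-1,1]$, then $S((z+1/z)/2)=h(z)h(1/z)$. Here $h$ is a real polynomial of degree at most $c$ with no zero in the closed unit disk.

**Lemma 3.** *If $Q$ is $\sigma$-passive, so is $R=Q^{-1}$. Moreover, $\|Q_k\|,\|R_k\|\le2\sigma^k$.*

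*Proof.* A matrix with positive definite Hermitian part is invertible, and $R+R^*=R(Q+Q^*)R^*$. The inverse of a symmetric matrix is symmetric, so the $R_k$ are real symmetric. Apply Carathéodory's bound to $u^TQ(z/\sigma)u$ and $u^TR(z/\sigma)u$ for real unit vectors $u$. ∎

**Lemma 4 (Robustness).** *Let $Q$ be $\sigma$-passive, with $Q_0=I$, and let $\sigma<\lambda<1$. Suppose that $v_s=v_0$ for $s<0$, and that $e_t=\sum_{j\ge0}Q_jv_{t-j}$ satisfies*

$$\|e_t\|\le\frac{1-\sigma/\lambda}4\,\sup_{j\ge1}\lambda^j\|v_{t-j}\|\qquad(1\le t\le T). \tag{A.1}$$

*Then $\|v_t\|\le C\lambda^t\|v_0\|$ for $t\le T$, where $C=8/((1-\sigma)(1-\sigma/\lambda))$.*

*Proof.* The claim holds for $t\le0$. Put $b_t=\sum_{j\ge t}Q_jv_0$, so that $\|b_t\|\le2\lambda^t\|v_0\|/(1-\sigma)$. Inverting the convolution gives $v_t=\sum_{j=0}^{t-1}R_j(e_{t-j}-b_{t-j})$. By induction and Lemma 3,

$$\|v_t\|\le\frac2{1-\sigma/\lambda}\Big(\frac{1-\sigma/\lambda}4\,C+\frac2{1-\sigma}\Big)\lambda^t\|v_0\|=C\lambda^t\|v_0\|.\qquad∎$$

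**Lemma 5 (Conditional invariance).** *Let the law of $X$ be invariant under a compact group $\mathcal G$ of orthogonal matrices. Let $\xi$ be a tuple of vectors with $\xi(OX)=O\xi(X)$ for $O\in\mathcal G$. Given $\xi(X)$, the law of $X$ is invariant under the subgroup fixing these vectors.*

*Proof.* Write $X=OX'$, with $O$ Haar distributed and independent of $X'$. Given $X'$ and $\xi(X)$, the matrix $O$ is uniform on the coset $\{O:O\xi(X')=\xi(X)\}$. This distribution is invariant under left multiplication by the subgroup. ∎

## B. Proofs

### B.1. Lemma 1

Let $\mathcal P$ be the finite-dimensional space of vectors $(p_0,\dots,p_N)$ with $p_0$ constant and $\deg p_i\le c_i$. Let $\mathcal D$ be the convex cone of finite sums of functionals $p\mapsto\langle\nu,p(y)\rangle$, with $\nu\in\mathcal K^*$ and $y\in[-1,1]$.

Since $\mathcal K$ is compact and convex, the dual cone of $\mathcal K^*$ is $\{s(1,a):s\ge0,\ a\in\mathcal K\}$. Hence the dual cone of $\mathcal D$ is

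$$\mathcal P_+=\{s(1,p):s\ge0,\ p\text{ admissible}\}.$$

As $1<x<x_\star$, the functional $\Lambda(p)=\sum_{i\ge1}p_i(x)$ is strictly positive on $\mathcal P_+\setminus\{0\}$. By compactness, so are all nearby functionals. Thus $\Lambda$ is interior to $\mathcal P_+^*=\overline{\mathcal D}$. A convex set contains the interior of its closure, so $\Lambda\in\mathcal D$. Reading this representation coordinate by coordinate gives (4). ∎

### B.2. Lemma 2

Apply (4) to $r(y)=(x-y)T_k(y)$ with $0\le k<c_i$. This gives $q_{ik}=0$ for $1\le k<c_i$, and $\sum_j(x-x_j)\nu_{ji}=0$. The choice $r=1$ gives $\sum_j\nu_{ji}=1$. Hence, for any $a\in\mathcal K$,

$$\gamma=\sum_j(x-x_j)\langle\nu_j,(1,a)\rangle\ge(x-1)\sum_ia_i>0.$$

For $y=\cos\omega$, let

$$H_y(z)=1+2\sum_{k\ge1}T_k(y)z^k=\frac{1-z^2}{1-2yz+z^2}=\frac12\sum_\pm\frac{1+ze^{\pm\mathrm i\omega}}{1-ze^{\pm\mathrm i\omega}}.$$

This function has positive real part for $|z|<1$. Also $H_y(\rho)=\alpha\gamma/(x-y)$, which lies between $\frac{1-\rho}{1+\rho}$ and $\frac{1+\rho}{1-\rho}$. Therefore

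$$\sum_kq_{ik}=\sum_j\nu_{ji}\Big(\alpha-\frac{x-x_j}\gamma\Big),$$

which equals $-1$ for $i=0$ and $\alpha$ otherwise.

Set $E_j=\gamma^{-1}(x-x_j)(\nu_{j0}I+\sum_i\nu_{ji}A_i)$. By (3), $E_j\succeq0$. The identities above give

$$\sum_jE_j=I,\qquad Q(z)=\sum_jH_{x_j}(\rho z)E_j.$$

Passivity and (6) follow. ∎

### B.3. Proposition 1

Let $u_t=w_{t+1}-w_t$. By Lemma 2 and (5), $u_0=-\alpha\nabla f(w_0)$, and $u_t=-\sum_{k=1}^tQ_ku_{t-k}$ for $t\ge1$. Thus $u_t=R_tu_0$, and

$$\sum_{t\ge0}u_t=Q(1)^{-1}u_0=w^\star-w_0.$$

Consequently $\nabla f(w_t)=\alpha A\sum_{k\ge t}R_k\nabla f(w_0)$. Lemma 3 and (6) bound the norm of this matrix by $2(1+\rho)\rho^t/(1-\rho)^2$. ∎

### B.4. Proposition 2

**The instance.** Take $w_0=0$ and an admissible $p$ with $P(x_\star)=0$. Let $m=t+\bar c$ and $y_j=\cos(j\pi/m)$ for $0\le j\le m$. Let $\ell_j$ be the Lagrange basis of these nodes. The signs of $\ell_j(x_\star)$ and $T_m(y_j)$ agree, so $\sum_j|\ell_j(x_\star)|=T_m(x_\star)$. Put $\beta_j=|\ell_j(x_\star)|/T_m(x_\star)>0$.

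If $\deg r\le m$ and $r(x_\star)=1$, then interpolation and Cauchy–Schwarz give

$$\Big(\sum_j\beta_jr(y_j)^2\Big)^{1/2}\ge\sum_j\beta_j|r(y_j)|\ge\frac1{T_m(x_\star)}>\rho_\star^m. \tag{B.1}$$

Let $J$ be symmetric with eigenvalues $y_j$, each of multiplicity at least $\lfloor d/(m+1)\rfloor$, and eigenprojections $\Pi_j$. Let $b$ satisfy $\|\Pi_jb\|^2=\beta_j$. Rotate $(J,b)$ by a Haar orthogonal matrix, and set

$$f_i(w)=\tfrac12w^Tp_i(J)w-\tfrac1Nb^Tw.$$

The vector in (3) is $\sum_j\|\Pi_ju\|^2p(y_j)$, which lies in $\mathcal K$. Also $\|\nabla f(0)\|=1$.

**A stronger oracle.** Fix the random seed of the algorithm. At time $s$, reveal $J^sb$, and let $V_s=\operatorname{span}\{b,\dots,J^sb\}$. We also maintain a $J$-invariant subspace $W$, initially zero.

Suppose a query at time $s$ lies outside $S=W+V_s$. Let $e$ be the unit vector along its component in $S^\perp$. Reveal $\Pi_0e,\dots,\Pi_me$ and add them to $W$. The query now lies in $W+V_s$, so the answer of worker $i$ can be computed from what is revealed by time $s+c_i$. Treat the output as one more query. The dimension of $S$ stays below a number $n_0$ that does not depend on $d$.

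**The subspace $W$ is almost useless.** By Lemma 5 and induction, the conditional law of $(J,b)$ is always invariant under the orthogonal maps that fix $S$ pointwise. At a query, the lemma is applied to the subgroup that also fixes $e$.

The pair $(\langle e,\Pi_jb\rangle,\|\Pi_je\|)$ is therefore distributed as if $e$ were uniform on the unit sphere of $S^\perp$. In particular, $\mathbb E\langle e,\Pi_jb\rangle^2\le1/(d-n_0)$. The space $S^\perp\cap\operatorname{range}\Pi_j$ has dimension at least $\lfloor d/(m+1)\rfloor-n_0$. Hence $\|\Pi_je\|^2\ge1/(2m+2)$ with probability tending to one.

For fixed $j$, the successive vectors $\Pi_je$ are orthogonal, because $e\perp W$ and $W$ is invariant. Writing $\Pi_W$ for the projection onto the final $W$, we obtain

$$\|\Pi_W\Pi_jb\|^2=\sum_e\frac{\langle e,\Pi_jb\rangle^2}{\|\Pi_je\|^2}\longrightarrow0$$

in probability as $d\to\infty$, uniformly over algorithms.

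**Conclusion.** The output has the form $w'+h(J)b$, with $w'\in W$ and $\deg h\le t$. Put $r=1-Ph$. Then $\deg r\le m$ and $r(x_\star)=1$. Projecting the gradient onto $W^\perp$ gives

$$\|\nabla f(\hat w_t)\|^2\ge\sum_jr(y_j)^2\big(\beta_j-\|\Pi_W\Pi_jb\|^2\big).$$

By (B.1), the expected norm is at least $(1-o(1))/T_m(x_\star)$. This exceeds $\rho_\star^m$ for large $d$. Averaging over the seed shows that some fixed rotation has the claimed property. ∎

### B.5. Theorem 2

The class contains the instances of Proposition 2, which gives the lower bound.

**Candidates.** A candidate is a triple $(\mathcal K',\rho,r)$. Here $\mathcal K'$ is a rational polytope on which $\sum_ia_i$ is positive and nonconstant, and $\rho,r$ are rational with $\rho_\star(\mathcal K')<\rho<r<1$. Enumerate the candidates, and fix a quadrature rule for each.

For any rational $\rho\in(\rho_\star(\mathcal K),1)$, some such polytope $\mathcal K'\supseteq\mathcal K$ has $\rho_\star(\mathcal K')<\rho$. Otherwise, take polytopes containing $\mathcal K$ and converging to it. A subsequence of their extremal curves converges to a curve admissible for $\mathcal K$, whose sum has a root in $[1,(\rho+1/\rho)/2]$. This contradicts $\rho>\rho_\star(\mathcal K)$.

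**The algorithm.** Block $n=1,2,\dots$ consists of three steps.

1. Take one full gradient step of size $1/L$.
2. Among the first $n^{1/3}$ candidates, consider those with fewer than $n^{1/3}$ failures. If there are any, choose one with the least $r$. Run its Algorithm 1 for $n$ iterations from the current point.
3. Accept the result if this run multiplied $\|\nabla f\|$ by at most $r^n$. Otherwise discard it and record a failure.

The block takes at most $n+3\bar c$ slots. During it, the output is the point at which the block began. After step 1 of block $n$, the distance to $w^\star$ is at most $(1-\mu/L)^n/\mu$.

**A correct candidate eventually succeeds.** Fix a candidate with $\mathcal K'\supseteq\mathcal K$, and take $\lambda\in(\rho,r)$. Let $A_i=\nabla^2f_i(w^\star)$, and write $v_t=w_t-w^\star$ within one run. By Lemma 2, the constant sequence $w^\star$ satisfies (5). Taylor expansion then gives

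$$\Big\|\sum_{k\ge0}Q_kv_{t-k}\Big\|\le\frac M2\sum_{k\ge1}\sum_{i\in[N]}|q_{ik}|\,\|v_{t-k}\|^2.$$

Recall that $|q_{ik}|=O(\rho^k)$. If $\|v_s\|\le C\|v_0\|$ for all $s<t$ and $\|v_0\|$ is small enough, then (A.1) holds at $t$ with $\sigma=\rho$. Induction with Lemma 4 gives $\|v_n\|\le C\lambda^n\|v_0\|$.

The gradient norm is thus multiplied by at most $(L/\mu)C\lambda^n$, which is below $r^n$ for large $n$. So the candidate never fails after some block $n_1$, and $n_1$ is uniform over the class.

**The rate.** From some block on, uniformly over the class, this candidate is always eligible. Every later successful block $n$ then gains a factor of at least $r^{-n}$. The first $n$ blocks contain $O(n^{2/3})$ failures. They take at most $n^2/2+O(n)$ slots and leave a gradient norm of at most $r^{n^2/2-O(n^{5/3})}$. Finally, let $r\downarrow\rho_\star(\mathcal K)$. ∎

### B.6. Theorem 3

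**Lower bound.** Since $1/\ln(1/\rho_\star)\ge\tau-1$, Proposition 2 gives $t(\epsilon)\ge(\tau-1)\ln(1/\epsilon)-\bar c$.

Also $t(\epsilon)\ge\bar c$. To see this, take $w_0=0$ and $f_i=a_i\|w\|^2/2$ with $a\in\mathcal K$. Add $\pm b^Tw$, with a random sign, to the loss of a slowest worker. Any output before time $\bar c$ is independent of the sign, so its expected gradient norm is at least $\|b\|$.

The first bound plus twice the second gives the left side of (7).

**Dilating time.** Take $\rho=(1+\rho_\star)/2$, $\lambda=\rho^{1/128}$ and $\sigma=\lambda^2$. Then $1-\lambda\ge1/(256\tau)$. Let

$$n=\big\lceil\log_2\big(8/(1-\lambda)^2\big)\big\rceil=O(\ln2\tau).$$

Let $\varphi$ be the density of the average of $n+2$ independent uniform variables on $[0,1]$. It is $C^n$ on $\mathbb R$. Differentiating $n$ of its convolution factors gives $\|\varphi^{(n)}\|_1\le(2n+4)^n\le(4n)^n$. Define

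$$\psi_\xi(z)=\big(z(1-\xi+\xi z)\big)^{32},\qquad\pi_k(z)=\int\psi_\xi(z)^k\varphi(\xi)\,d\xi=\sum_j\pi_{kj}z^j.$$

The $\pi_{kj}$ form a probability distribution on $32k\le j\le64k$. Since $|\psi_\xi(z)|\le\max(1,|z|)^{64}$, the series

$$\bar Q(z)=I+\sum_kQ_k\pi_k(z)=\int Q(\psi_\xi(z))\varphi(\xi)\,d\xi$$

is $\sigma$-passive. With $l=32k$, integrating by parts $n$ times gives

$$(1-z)^n\pi_k(z)=\frac{l!}{(l+n)!}\,z^l\int(1-\xi+\xi z)^{l+n}\varphi^{(n)}(\xi)\,d\xi. \tag{B.2}$$

The absolute values of the coefficients of (B.2) therefore sum to at most $(n/8k)^n$.

**The method.** Put $y_k(t)=\sum_j\pi_{kj}w_{t-j}$. For a power of two $h$, an *$h$-frame* is a set of $h$ consecutive iterations starting at a multiple of $h$.

For $h\le k<2h$, define $\tilde y_k$ on each $h$-frame as the polynomial of degree below $n$ that agrees with $y_k$ at the first $n$ points. If $h\le n$, set $\tilde y_k=y_k$. With $w_s=w_0$ for $s\le0$, iterate

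$$w_t=-\sum_{k\ge1}\Big(q_{0k}\tilde y_k(t)+\sum_{i\in[N]}q_{ik}\,g_i(\tilde y_k(t))\Big). \tag{B.3}$$

**Convergence.** Let $v_t=w_t-w^\star$. Newton's interpolation formula writes $y_k(t)-\tilde y_k(t)$ as a combination of $n$th differences of $y_k$ within the frame, up to iteration $t$. The total weight is at most $\binom hn\le(eh/n)^n$. Differences annihilate constants, so (B.2) gives

$$\|y_k(t)-\tilde y_k(t)\|\le2^{-n}\max_{1\le j\le65k}\|v_{t-j}\|.$$

Subtracting the fixed point from (B.3) yields

$$\sum_{j\ge0}\bar Q_jv_{t-j}=\sum_{k\ge1}Q_k\big(y_k(t)-\tilde y_k(t)\big).$$

By Lemma 3, the norm of the right side is at most $\sup_{j\ge1}\lambda^j\|v_{t-j}\|$ times

$$2^{1-n}\sum_{k\ge1}\rho^k\lambda^{-65k}\le\frac{2^{1-n}}{1-\lambda}\le\frac{1-\lambda}4.$$

Lemma 4 gives $\|v_t\|\le8(1-\lambda)^{-2}\lambda^t\|v_0\|$. By (6), $A$ has condition number $O(\tau^2)$. Hence $O(\tau\ln(2\tau/\epsilon))$ iterations suffice.

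**A blocking schedule.** First collect the $g_i(w_0)$, in time $\bar c$. From then on, one query gives a product $A_iy=g_i(w_0+y)-g_i(w_0)$. On an $h$-frame, (B.3) needs from worker $i$ only $A_iY(t)$, where

$$Y(t)=\sum_{h\le k<2h}q_{ik}\big(\tilde y_k(t)-w_0\big).$$

At most $n$ products determine $A_iY$ on the whole frame. Since $\pi_{kj}=0$ for $j<32k$, the vectors to be multiplied are known before the preceding $h$-frame starts. They vanish on frames starting at or before $31h$. They also vanish if $h<h_i$, where $h_i$ is the power of two with $h_i\le c_i<2h_i$.

Worker $i$ computes the products for an $h_i$-frame during the preceding $h_i$-frame. For $h>h_i$, it uses the $h_i$-frame that starts at the midpoint of the preceding $h$-frame. These midpoints are odd multiples of $h/2$, so different values of $h$ never collide.

Each $h_i$-frame thus carries at most $2n$ products, which take at most $2nc_i<4nh_i$ slots. Allowing $4n$ slots per iteration gives the right side of (7).

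**Total cost.** A blocking algorithm that finishes in time $t$ has total cost at most $Nt$. Conversely, an algorithm of total cost $t$ can execute its queries one after another in time $t$. ∎

### B.7. Corollary 1

Let $s_i=(1-T_{c_i})/2$. Take $p_i=\mu_i+(L_i-\mu_i)s_i$ for a leader. For any other worker, add $\delta_is_i$ to the polynomial of its leader. This curve is admissible, and $x_\star=\cosh\eta$. Hence

$$0\le P(x_\star)=\mu-\sum_i\Delta_i\sinh^2(\eta c_i/2).$$

Conversely, take an extremal curve. Write $P$ as the sum of the terms $n_ip_i$ over leaders and of the differences from the leader over the other workers. Term $i$ has degree at most $c_i$. Its range on $[-1,1]$ has length $o_i$, where $o_i\le\Delta_i$ for a leader and $o_i\le2\Delta_i$ otherwise. Centering each term and integrating Chebyshev's derivative bound gives

$$\mu\le P(1)-P(x_\star)\le\sum_i\frac{o_i}2\big(T_{c_i}(x_\star)-1\big)=\sum_io_i\sinh^2\frac{\eta c_i}2.\qquad∎$$

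### B.8. Corollary 2

Admissible curves correspond to polynomials $S_i=p_1+\dots+p_i$ of degree at most $c_i$ such that $1\le S_i/S_{i-1}\le\theta_i$ on $[-1,1]$, where $S_0=\mu$. We view them as functions of $z$ through the argument $(z+1/z)/2$.

Each $B_i$ is analytic on the closed disk, has modulus one on the circle, and satisfies $B_i(1)=1$. Set $\rho_0=0$. Inductively, $B_i(\rho_{i-1})=-r_i$, so $B_i$ has a largest zero $\rho_i\in(\rho_{i-1},1)$. All the $B_i$ are positive on $(\rho_N,1)$.

**A hard curve.** Let $h_0=1$ and $h_i=h_{i-1}(1-r_iG_i)$. By induction,

$$h_i(z)=h_{i-1}(z)-r_iz^{c_i}h_{i-1}(1/z),\qquad B_i(z)=z^{c_i}h_i(1/z)/h_i(z).$$

In particular, $h_i$ is a polynomial of degree at most $c_i$. Take $S_i=\mu h_i(z)h_i(1/z)/\prod_{j\le i}(1-r_j)^2$. On the circle,

$$S_i/S_{i-1}=|1-r_iG_i|^2/(1-r_i)^2\in[1,\theta_i].$$

Since $S_N$ vanishes at $z=\rho_N$, we have $\rho_\star\ge\rho_N$.

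**No curve is harder.** Now take any admissible curve, with Fejér–Riesz factors $h_i$. Put $\tilde B_i(z)=z^{c_i}h_i(1/z)/h_i(z)$, and fix $\zeta\in(\rho_N,1)$. We show by induction that $\tilde B_i(\zeta)\ge B_i(\zeta)$. It follows that $S_N$ does not vanish at $\zeta$, so $\rho_\star\le\rho_N$.

The case $i=0$ is trivial. For the inductive step, set

$$G=z^{c_i-c_{i-1}}\tilde B_{i-1},\qquad R=S_i/S_{i-1},\qquad\beta=G(\zeta).$$

The function $G$ is a Blaschke product of degree $c_i\ge1$, so $1>\beta\ge G_i(\zeta)>r_i$. Also, $GR=\tilde B_ih_i^2/h_{i-1}^2$ is analytic on the closed disk.

Let $\mathbb E$ denote the Poisson average over the circle at $\zeta$. Put $u=\mathbb ER$ and $v=(GR)(\zeta)$. For $s\in(-1,1)$, consider the positive weight on the circle

$$\omega_s=\frac{1-s^2}{|1-sG|^2}=1+2\operatorname{Re}\frac{sG}{1-sG}.$$

By analyticity,

$$\mathbb E\omega_s=\frac{1+s\beta}{1-s\beta},\qquad\mathbb E[\omega_sR]=u+\frac{2sv}{1-s\beta}. \tag{B.4}$$

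The ratio of the second quantity to the first lies in $[1,\theta_i]$. Letting $s\to\pm1$ gives

$$m_\pm=\frac{(1\mp\beta)u\pm2v}{1\pm\beta}\in[1,\theta_i].$$

We may therefore write $m_\pm=a(1\mp r)^2$ with $a>0$ and $|r|\le r_i$. Solving for $u$ and $v$ gives

$$u=a(1+r^2-2r\beta),\qquad v=a(1-r\beta)(\beta-r).$$

With $s=r$, (B.4) becomes $\mathbb E\big[R/|1-rG|^2\big]=a$. Thus the analytic function $H=h_i/(h_{i-1}(1-rG))$ satisfies $H(\zeta)^2\le\mathbb E|H|^2=a$. Since $v>0$,

$$\tilde B_i(\zeta)=v\,\frac{h_{i-1}(\zeta)^2}{h_i(\zeta)^2}\ge\frac{\beta-r}{1-r\beta}\ge\frac{G_i(\zeta)-r_i}{1-r_iG_i(\zeta)}=B_i(\zeta).$$

The last inequality holds because the fraction increases in $\beta$ and decreases in $r$.

**Asymptotics.** We have $G_N(\rho_\star)=r_N$. As $\theta_N\to\infty$, this forces $\rho_\star\to1$ and $(1-\rho_\star)G_N'(1)\sim2/\sqrt{\theta_N}$. Differentiating (8) gives $G_i'(1)=c_i-c_{i-1}+B_{i-1}'(1)$ and $B_i'(1)=\sqrt{\theta_i}\,G_i'(1)$. Unrolling this recursion gives the stated formula. ∎
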